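\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ravg}{\rho_{\mathrm{avg}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Non-iid spectrum testing: one copy per source, for every property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
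\maketitle

\begin{abstract}
We study spectral (unitarily invariant) properties of the average $\ravg$ of unknown states $\rho_1,\dots,\rho_T$, given \emph{one} copy of each. De Palma, Fanizza, Mowry, and O'Donnell (2025) found that testing whether $\ravg$ is maximally mixed costs no more than in the iid setting, although the classical analogue becomes quadratically harder.

We show that this phenomenon extends to \emph{every} spectral property. At constant accuracy, a property testable with $n$ iid copies is testable with $O(n\log^2 n)$ non-identical sources, in any dimension, if the distance parameter is increased by an arbitrarily small constant. The proof characterizes the copy complexity of all spectral properties, iid or not, up to the same loss: it is the square of the time needed for $\Tr e^{it\rho}$ to separate the property from the states far from it.

We also determine the worst-case cost at unrestricted accuracy. Every spectral task solvable with $n$ iid copies is solvable with $O(n^{7/6})$ sources, and some tasks require $\Omega(n^{7/6})$. The corresponding classical exponent is~$2$.
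\end{abstract}

\section{Introduction}

\emph{Spectrum testing} asks what can be decided about the eigenvalues of an unknown state from few copies. A \emph{spectral property} is a nonempty set $\cP$ of states on $\C^d$ that is closed under unitary conjugation. A state is \emph{$\eps$-far} from $\cP$ if its trace distance to every member exceeds~$\eps$. We write $n(\cP,\eps)$ for the number of copies needed to distinguish members from $\eps$-far states whp.\footnote{As in~\cite{DFMO}, ``whp'' stands for probability at least $.99$, and a hypothesis $a\gg b$ requires $a\ge Cb$ for a large enough universal constant~$C$.}

Several examples are well understood. Being maximally mixed takes $\Theta(d/\eps^2)$ copies to test~\cite{OW}, while rank and entropy can require nearly $d^2$~\cite{FOW,Wang}. We know of no earlier result giving the complexity of an arbitrary spectral property.

\paragraph{Non-identical sources.}
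Suppose instead that the input is $\varrho=\rho_1\otimes\cdots\otimes\rho_T$, and the question concerns $\ravg=\frac1T\sum_j\rho_j$. Let $T(\cP,\eps)$ be the least $T_0$ such that testing is possible for every $T\ge T_0$. Clearly $T(\cP,\eps)\ge n(\cP,\eps)$. Conversely, $n$ random sources look like $\ravg^{\otimes n}$ once $T\gg n^2$, since sampling with replacement would then rarely repeat a source.

\paragraph{Prior work.}
Classically, this quadratic loss is real. Uniformity can be tested with $O(\sqrt d)$ iid samples, and yet:

\begin{theorem}\label{thm:gpsv}
(\cite{GPSV}.) With one sample per source, testing whether an average of distributions on $[d]$ is uniform or $\frac14$-far from uniform requires $\Omega(d)$ sources.
\end{theorem}

De Palma, Fanizza, Mowry, and O'Donnell discovered that the quantum analogue loses nothing:

\begin{theorem}\label{thm:dfmo}
(\cite{DFMO}.) $T(\{\Id/d\},\eps)=O(d/\eps^2)$.
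\end{theorem}

They reconcile the two results by noting that the $\Omega(d)$ obstruction does not exceed the quantum iid cost. That leaves open whether Theorem~\ref{thm:dfmo} is a numerical coincidence for one quadratic statistic, or an instance of a general law. We prove the general law and find its limit.

\section{Our results and methods}

All our testers perform weak Schur sampling, whose outcome is a Young diagram (Section~\ref{sec:prelim}). We write $\SW^n(\rho)$ for its distribution on input $\rho^{\otimes n}$.

\subsection{Warmup: estimating all moments at once}

The tester behind Theorem~\ref{thm:dfmo} estimates $\Tr\rho^2$. We estimate the whole generating function
\[
Z_\rho(t)=\Tr[e^{it\rho}-\Id].
\]

\begin{theorem}\label{thm:est}
(In Section~\ref{sec:est}.) Weak Schur sampling on $\varrho$ yields a random polynomial $\widehat Z$ with
$\E|\widehat Z(t)-Z_{\ravg}(t)|^2\le 41t^2/T$ for all $|t|\le\sqrt T$.
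\end{theorem}

This suggests measuring distance by
\[
\Delta_\tau(\rho,\sigma)=\|Z_\rho-Z_\sigma\|_\tau,\qquad\text{where}\quad \|F\|_\tau^2=\tau\int_0^\tau |F(t)|^2\,\frac{dt}{t^2}.
\]
Define the \emph{separation time} $\tau(\cP,\eps)$ as the least $\tau\ge1$ such that $\Delta_\tau(\rho,\sigma)\ge1$ whenever $\sigma\in\cP$ and $\rho$ is $\eps$-far from~$\cP$. This is a deterministic quantity, defined by eigenvalues alone. For $\tau=\tau(\cP,\eps)$, the \emph{canonical tester} accepts iff $\|\widehat Z-Z_\sigma\|_\tau<\frac12$ for some $\sigma\in\cP$.

\subsection{Our most general result}

The canonical tester, run on non-identical sources, competes with every iid tester.

\begin{theorem}\label{thm:main}
(In Section~\ref{sec:main}.) Let $\cP$ be any spectral property, in any dimension, and let $\eps>0$.
\begin{enumerate}
\item[(a)] $n(\cP,\eps)\le T(\cP,\eps)\le O(\tau(\cP,\eps)^2)$, by the canonical tester.
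\item[(b)] If $0<\eta\le\frac12$ and $n\ge\max\{n(\cP,\eps),1/\eta\}$, then
$\displaystyle \tau(\cP,\eps+\eta)^2\le O\Bigl(\frac{n\log^2n}{\eta}+\frac{n}{\eta^3}\Bigr)$.
\end{enumerate}
In particular, $T(\cP,\eps+\eta)=O(n\log^2n)$ for constant $\eta$.
\end{theorem}

No continuity, convexity, or bound on eigenvalues is assumed. Tolerant testing is included, by taking $\cP$ to be a neighborhood. By Theorem~\ref{thm:gpsv}, the classical analogue fails by a polynomial factor.

For specific properties the canonical tester can be optimal up to constants. It recovers Theorem~\ref{thm:dfmo} for all $\eps$, and it extends that theorem at constant $\eps$ from one eigenvalue to~$k$:

\begin{corollary}\label{cor:levels}
(In Section~\ref{sec:examples}.) Fix a probability measure $\mu$ of mean~$1$ with exactly $k$ atoms, all positive and of rational weight. Let $\cP$ consist of the states $\sigma$ for which $d\sigma$ has empirical eigenvalue distribution $\mu$, where $d$ is such that $\cP\ne\emptyset$. For each small enough constant $\eps$, both $n(\cP,\eps)$ and $T(\cP,\eps)$ are $\Theta(d^{2-1/k})$.
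\end{corollary}

\paragraph{Why is one copy enough?}
A classical tester can use collisions to see probabilities of size $1/T$, which is the weight of a single source. A quantum tester, it turns out, sees the bulk of the spectrum only at resolution about $1/\sqrt T$. At frequency $t$, the missing self-collisions of the sources shift the estimate by $O(t^2/T)$, which is within the statistical noise.

\subsection{Unrestricted accuracy}

When $\eta$ is polynomially small, Theorem~\ref{thm:main} loses a polynomial factor. We determine the worst possible loss over all spectral tasks.

\begin{theorem}\label{thm:76}
(In Section~\ref{sec:76}.)
\begin{enumerate}
\item[(a)] If $T\gg n^{7/6}$, then weak Schur sampling on $n$ distinct random sources is within total variation distance $.01$ of $\SW^n(\ravg)$, in any dimension.
\item[(b)] For infinitely many $n$, there are two spectral properties that can be distinguished whp from $n$ iid copies, but not from $T$ non-identical sources, for some $T=\Omega(n^{7/6})$.
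\end{enumerate}
\end{theorem}

Part~(a) transfers every iid test or estimator of the spectrum, with no change to its accuracy parameter. To see where the exponent comes from, group the eigenvalues of $n\ravg$ into bins of width $\sqrt x$ around~$x$. Only $L=O(n^{1/3})$ bins can be occupied. Unitary invariance makes each bin behave like a single coordinate, whose variance is off by a fraction $n/T$. The total effect is $(n/T)\sqrt L$.

\subsection{A technical tool: moment matching for fixed spectra}

For a finite list $x$ of nonnegative reals, let $p_k(x)=\sum_ax_a^k$. Let $\SW(x)$ be the outcome distribution of weak Schur sampling on $\mathrm{Poisson}(p_1(x))$ copies of $\diag(x)/p_1(x)$.

\begin{theorem}\label{thm:mm}
(In Section~\ref{sec:mm}.) Let $B\ge1$. Let $x,x'$ be lists in $[0,B]$ with $|p_k(x)-p_k(x')|\le B^k$ for all $k\ge1$, and put $m=p_1(x)$. Then for every nonnegative list $z$,
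\[
\dtv\bigl(\SW(z\cup x),\SW(z\cup x')\bigr)=O(B/\sqrt m).
\]
\end{theorem}

\section{Related work}

\paragraph{Spectrum testing and estimation.}
See~\cite{MdW,OW} for background. Spectrum estimation was separated from tomography in~\cite{PSTW}, and an optimal algorithm appears in~\cite{BST}. Fanizza, O'Donnell, and Wadhwa~\cite{FOW} proved nearly quadratic lower bounds for spectrum, entropy, and rank. Wang~\cite{Wang} strengthened these through a general moment-matching theorem for functionals $\frac1d\Tr\phi(d\rho)$.

These two works are the closest to Theorem~\ref{thm:mm}. They compare ensembles of states built for the purpose. An arbitrary property may contain just one spectrum, so we need a statement about \emph{given} spectra, with approximate matching and unrestricted common eigenvalues.

\paragraph{Learning without the iid assumption.}
Besides Theorem~\ref{thm:dfmo}, the paper~\cite{DFMO} treats certification and closeness testing. It also develops the quantum Efron--Stein inequality and decomposition, and we use both. Other models, including correlated sources, are studied in~\cite{FKMO,Zam}. Classical comparisons of sampling with and without replacement go back to~\cite{Stam,DF}, and Han and Niles-Weed~\cite{HN} extend them to heterogeneous sources. To beat the quadratic loss, those bounds need control of the alphabet size or of the heterogeneity.

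\paragraph{Borrowed ideas.}
Our plan for Theorem~\ref{thm:main} follows Valiant's canonical tester~\cite{Val}: learn the large probabilities, match moments of the small ones, and splice two instances. Our observable is a trace of the density matrix exponentiation circuit~\cite{LMR}, randomly ordered as in~\cite{COS}. Lemma~\ref{lem:gauss} is an instance of Bargmann's isometry~\cite{Bar}. Paths of spectra with controlled moments were used by Yang~\cite{Yang} for sketching lower bounds.

\section{Future directions, and paper outline}

We do not know whether the $\log^2n$ gap between $n$ and $T$ is necessary, nor the best dependence on~$\eta$. We make no claim about the running time of the canonical tester. Properties invariant only under local unitaries remain open.

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} has preliminaries. Sections~\ref{sec:est} and~\ref{sec:mm} prove Theorems~\ref{thm:est} and~\ref{thm:mm}, which Section~\ref{sec:main} combines. Section~\ref{sec:76} proves Theorem~\ref{thm:76} and depends only on the preliminaries.

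\section{Preliminaries}\label{sec:prelim}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm.

\subsection{Weak Schur sampling}

Weak Schur sampling is a projective measurement $\{\Pi_\lambda\}$ on $(\C^d)^{\otimes k}$, indexed by Young diagrams with $k$ boxes. We need only the following consequence of Schur--Weyl duality (see~\cite{MdW,OW}).

\begin{fact}\label{fact:wss}
Each $\Pi_\lambda$ is a linear combination of permutation operators, with coefficients independent of~$d$. The $\Pi_\lambda$ span the operators that commute with all permutations and all $U^{\otimes k}$.
\end{fact}

So a measurement with both symmetries is a classical postprocessing of $\lambda$. After symmetrization, this applies to any iid tester of a spectral property. It also applies to weak Schur sampling on a random $n$ of the $k$ systems, which lets us pass from a random sample size to a smaller fixed one.

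\subsection{Quantum Efron--Stein}

For a product state $\varrho$, let $\cE_jX=\Tr_j[\rho_jX]$, tensored with the identity on system~$j$. Let $\cD_j=1-\cE_j$ and $X^{=R}=\prod_{j\in R}\cD_j\prod_{j\notin R}\cE_j\,X$.

\begin{fact}\label{fact:es}
(\cite{DFMO}.) The $\cE_j$ are commuting orthogonal projections for $\langle X,Y\rangle=\Tr[\varrho X^\dagger Y]$. For Hermitian $X$,
\[
\E_\varrho[X^2]=\sum_R\E_\varrho[(X^{=R})^2],\qquad \Var_\varrho[X]\le\sum_j\E_\varrho[(\cD_jX)^2].
\]
\end{fact}

\subsection{A Gaussian identity}

Let $\phi_k$ be permutation-invariant Hermitian operators on $(\C^d)^{\otimes k}$, whose norms grow at most polynomially. Define the entire function
\begin{equation}\label{eq:f}
f(M)=e^{-\Tr M}\sum_{k\ge0}\frac{1}{k!}\Tr[\phi_kM^{\otimes k}],\qquad M\in\C^{d\times d}.
\end{equation}
For $M\succeq0$, it is the mean of $\phi$ on $\mathrm{Poisson}(\Tr M)$ copies of $M/\Tr M$.

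\begin{lemma}\label{lem:gauss}
For $M\succeq 0$, the second moment of $\phi$ on this input is $\E|f(M+G\sqrt M)|^2$, where $G$ has independent standard complex Gaussian entries.
\end{lemma}
\begin{proof}
Let $V=\sqrt M$ and $h(W)=e^{\Tr WV}f(WV)=\sum_k\Tr[V^{\otimes k}\phi_kW^{\otimes k}]/k!$. By Wick's formula, $\E|h(G)|^2=\sum_k\Tr[\phi_k^2M^{\otimes k}]/k!$. The law of $V+G$ has density $|e^{\Tr WV}|^2e^{-\Tr M}$ with respect to that of~$G$. Hence $\E|f((V+G)V)|^2=e^{-\Tr M}\E|h(G)|^2$.
\end{proof}

\section{Estimating all moments at once}\label{sec:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $\rho=\ravg$ and $\theta=t/T$. Introduce an auxiliary system $0$, let $S_{0j}$ be the swap, and put $U_j=\Id+i\theta S_{0j}$. We measure
\[
X(t)=\avg_{\pi\in S_T}\Tr_0[U_{\pi(1)}\cdots U_{\pi(T)}]-d\,\Id=it\,\Id-\frac{t^2}{2T^2}\sum_{j\ne l}S_{jl}+\cdots.
\]
Its quadratic term is the swap statistic of~\cite{DFMO}. By Fact~\ref{fact:wss}, $X(t)$ is a scalar on the range of each $\Pi_\lambda$, and we let $\widehat Z(t)$ be that scalar. A product of at most $T$ factors $U_j$, or factors $\Id+i\theta\rho_j$, has norm at most $(1+\theta^2)^{T/2}<2$.

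\emph{Variance.} Fix $j$ and $\pi$, and write the product as $AU_jB$. The operators $A$ and $B$ share only system~$0$. Expanding them in product operators gives
\[
\Tr_0[AU_jB]=\Tr_0[AB]+i\theta B'A',
\]
where a prime means that system $0$ is renamed~$j$. The first term acts trivially on system $j$, and the second has norm at most $2|\theta|$. So $\|\cD_jX(t)\|\le4|\theta|$. Applying Fact~\ref{fact:es} to the real and imaginary parts gives total variance at most $32T\theta^2$.

\emph{Bias.} Let $W_j=\prod_{l\le j}(\Id+i\theta\rho_{\pi(l)})$ and $V_j=e^{i(T-j)\theta\rho}$. Then $\E\widehat Z(t)=\E_\pi\Tr W_T-d$, and
\[
W_T-e^{it\rho}=\sum_jW_{j-1}\bigl(\Id+i\theta\rho_{\pi(j)}-e^{i\theta\rho}\bigr)V_j.
\]
The middle factor is within $\theta^2/2$ of $i\theta\avg_l(\rho_{\pi(j)}-\rho_{\pi(l)})$ in trace norm. Let $W'_{j-1}$ be $W_{j-1}$ with $\pi(j)$ and $\pi(l)$ exchanged. Since $\pi$ is uniform,
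\[
\E_\pi\Tr[W_{j-1}(\rho_{\pi(j)}-\rho_{\pi(l)})V_j]=\E_\pi\Tr[(W_{j-1}-W'_{j-1})\rho_{\pi(j)}V_j].
\]
The exchange alters at most one factor, so $\|W_{j-1}-W'_{j-1}\|\le2|\theta|$. Thus the bias is at most $3T\theta^2$. The mean squared error is at most $32t^2/T+9t^4/T^2\le41t^2/T$.
\end{proof}

\section{Moment matching for fixed spectra}\label{sec:mm}

Fix a function $\phi$ from diagrams to $[-1,1]$. Define $f$ by~\eqref{eq:f} with $\phi_k=\sum_\lambda\phi(\lambda)\Pi_\lambda$, and write $f(x)=f(\diag x)$. To prove Theorem~\ref{thm:mm} we must bound $|f(z\cup x)-f(z\cup x')|$.

By Fact~\ref{fact:wss}, each homogeneous part of $f$ is a polynomial in the power sums $p_j=\Tr M^j$, and it is the same polynomial in every dimension. We may therefore pad lists with zeros.

\subsection{Bounding the derivatives}

For a list of numbers $A=(y_1,\dots,y_\ell)$, define
\[
\nabla_A=\sum_{j\ge\ell}j\,h_{j-\ell}(A)\frac{\partial}{\partial p_j},
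\]
where $h_i$ is the complete homogeneous symmetric polynomial. These operators commute, and they act on $f$ term by term. The divided-difference recurrence for $h_i$ gives
\begin{equation}\label{eq:newton}
\nabla_{(y,A)}=\nabla_{(y',A)}+(y-y')\nabla_{(y,y',A)}.
\end{equation}

Suppose $A_1,\dots,A_q$ are lists of entries of $x$, with all indices distinct. Regard the indices of each list as a directed cycle, and let $F$ be the set of all their edges. Then at $M=\diag x$,
\begin{equation}\label{eq:cycle}
\nabla_{A_1}\cdots\nabla_{A_q}f=\partial_Ff,\qquad\text{where }\ \partial_F=\prod_{(a,b)\in F}\frac{\partial}{\partial M_{ab}}.
\end{equation}
Indeed, $\Tr M^j$ is a sum over closed walks. So for nonempty $F'\subseteq F$, the derivative $\partial_{F'}\Tr M^j$ vanishes at $\diag x$ unless $F'$ is exactly one cycle $A_i$, when it equals $j\,h_{j-|A_i|}(A_i)$. The chain rule gives~\eqref{eq:cycle}. In particular, all the series used below converge locally uniformly.

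\begin{lemma}\label{lem:deriv}
Let $1\le B\le\sqrt m/8$, and suppose the entries of $x$ in $[0,B]$ sum to at least $3m/4$. Let $A_1,\dots,A_q$ be nonempty lists of such entries, with distinct indices and total length~$s$. Suppose $(s+J)B\le m/4$, where $J=\lceil s\log_2m\rceil$. Then
\[
|\nabla_{A_1}\cdots\nabla_{A_q}f(x)|\le\sqrt{q!}\,\kappa^s,\qquad\kappa=132/\sqrt m.
\]
\end{lemma}
\begin{proof}
Call the $s$ given indices \emph{original}, and let $P$ project onto them. The function $f(\cdot-P)$ has the form~\eqref{eq:f}, with operators
\[
e^{s}\sum_{l\ge0}\frac{(-1)^l}{l!}\Tr_{>k}[\phi_{k+l}(\Id\otimes P^{\otimes l})]
\]
of norm at most $e^{2s}$. Lemma~\ref{lem:gauss} at $M+P$ gives $\E|f(M+G\sqrt{M+P})|^2\le e^{4s}$. Distinct monomials in $G$ are orthogonal, so
\begin{equation}\label{eq:parseval}
\sum_F|\partial_Ff|^2\prod_{(a,b)\in F}(x_b+P_{bb})\le e^{4s},
\end{equation}
where $F$ ranges over all edge sets.

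Draw $a_1,\dots,a_J$ without replacement from the non-original indices with $x_a\le B$, with probabilities proportional to~$x_a$. Weight at least $m/2$ always remains. So a given sequence $a_1,\dots,a_j$ has probability at most $(2/m)^j\prod_ix_{a_i}$.

We expand the derivative in $J$ steps. At step $j$, in each term that still has an original index, take the first such index $b$ and apply~\eqref{eq:newton} with $y=x_b$ and $y'=x_{a_j}$. In one resulting term, $a_j$ replaces~$b$. In the other, $a_j$ is inserted beside $b$, and the coefficient gains a factor of modulus at most~$B$. A term is \emph{finished} when it has no original index.

Step $j$ produces at most $2^j$ terms. Each is a coefficient times some $\partial_Ff$, with $a_1,\dots,a_j$ in nonrandom positions of the $q$ lists. A given $F$ arises from at most $q!\,2^{j+s}$ sequences, since it suffices to match cycles to lists and choose their starting points. By~\eqref{eq:parseval},
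\[
\E|\partial_Ff|\le\bigl((2/m)^jq!\,2^{j+s}e^{4s}\bigr)^{1/2}\le\sqrt{q!}\,(2/\sqrt m)^j11^s.
\]
A term finished at step $j$ has coefficient at most $B^{j-s}$. A term never finished has coefficient at most~$B^J$. Taking expectations, the derivative is at most $\sqrt{q!}$ times
\[
11^s\sum_{j\ge s}(4/\sqrt m)^jB^{j-s}+11^s(4B/\sqrt m)^J\le2(44/\sqrt m)^s+(11/m)^s\le\kappa^s.\qedhere
\]
\end{proof}

\subsection{Moving between the spectra}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
We may assume $B\le c\sqrt m$ for a small constant $c$, so $m$ is large.

\emph{A path.} Let $N_x(v)=\#\{a:x_a>v\}$, so that $p_k(x)=\int_0^Bkv^{k-1}N_x(v)\,dv$. Fix a positive integer $L\ge\max|N_x-N_{x'}|$, and put $N_i=(1-\frac iL)N_x+\frac iLN_{x'}$. Then $\lfloor N_i\rfloor$ is the counting function of a sorted list~$x^{(i)}$. Pad these lists to equal length, and join $x^{(0)},\dots,x^{(L)}$ by straight segments.

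Since $\lfloor N_i(v)\rfloor$ is monotone in $i$, the path has $\ell_1$-length $\int|N_x-N_{x'}|\le3m$. At a point $y$ of the $i$th segment, $N_y$ lies between $\lfloor N_i\rfloor$ and $\lfloor N_{i+1}\rfloor$, hence within $2$ of~$N_i$. So along the whole path,
\[
u_k:=p_k(x')-p_k(y)\quad\text{satisfies}\quad|u_k|\le3B^k\le(3B)^k.
\]
In particular $p_1(y)\ge3m/4$. With $K=\lceil\log_2m\rceil$, Lemma~\ref{lem:deriv} thus applies at $z\cup y$ for all $s\le K+1$.

\emph{An almost conserved quantity.} Write $\partial_k=k\,\partial/\partial p_k=\nabla_{(0^k)}$, where $0^k$ is a list of $k$ zeros. Define
\[
Q_j=\sum_{q\ge0}\frac1{q!}\sum_{\substack{k_1+\dots+k_q=j\\ k_i\ge1}}\ \prod_{i=1}^q\frac{u_{k_i}\partial_{k_i}}{k_i},\qquad H(y)=\sum_{j=0}^K(Q_jf)(z\cup y).
\]
Here the $u_k$ are scalar coefficients, and $Q_0=1$. Thus $H(y)$ is a Taylor prediction of $f(z\cup x')$, made from the point~$y$. In particular $H(x')=f(z\cup x')$.

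Put $\zeta=6B\kappa\le\frac18$. Since $j$ has at most $2^j$ compositions, Lemma~\ref{lem:deriv} gives $|H(x)-f(z\cup x)|\le\sum_{j\ge1}\zeta^j\le2\zeta$.

Next, $\partial Q_j/\partial u_k=Q_{j-k}\partial_k/k$ and $\partial u_k/\partial y_a=-ky_a^{k-1}$. Therefore
\[
\frac{\partial H}{\partial y_a}=\sum_{j=0}^KQ_j\Bigl(\nabla_{(y_a)}-\sum_{k=1}^{K-j}y_a^{k-1}\partial_k\Bigr)f=\sum_{j=0}^Ky_a^{K-j}\,Q_j\nabla_{(y_a,0^{K-j})}f.
\]
Every derivative on the right has total length $K+1$. By Lemma~\ref{lem:deriv} and $\sqrt{(q+1)!}/q!\le2$, we get $|\partial H/\partial y_a|\le2(K+1)\zeta^K\kappa$. Since $\zeta^K\le m^{-3}$, integration along the path gives $|H(x)-H(x')|=O(\kappa)$. Altogether $|f(z\cup x)-f(z\cup x')|=O(B/\sqrt m)$.
\end{proof}

\section{General spectrum testing}\label{sec:main}

\subsection{Outline of the proof}

The main step shows that if the canonical tester confuses two states, then a small change to one of them confuses \emph{every} tester.

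\begin{proposition}\label{prop:splice}
Let $0<\eta\le\frac12$, $n\ge1/\eta$, and $\tau\gg\sqrt{n/\eta}\,(\log n+1/\eta)$. Suppose states $\rho,\sigma$ on $\C^d$ have $\Delta_\tau(\rho,\sigma)\le1$. Then some state $\rho'$ on $\C^d$, within trace distance $\eta$ of $\rho$, has $\dtv(\SW^n(\rho'),\SW^n(\sigma))\le\frac12$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $T\ge\tau^2$, Theorem~\ref{thm:est} gives $\E\|\widehat Z-Z_{\ravg}\|_\tau^2\le41\tau^2/T$. If $T\gg\tau^2$, this norm is below $\frac12$ whp. The canonical tester is then correct, by the triangle inequality.

(b) Take $\tau$ as in the proposition. Suppose $\sigma\in\cP$ and an $(\eps+\eta)$-far $\rho$ had $\Delta_\tau(\rho,\sigma)<1$. Then $\rho'$ would be $\eps$-far, and by Fact~\ref{fact:wss} no $n$-copy tester for $\cP$ could exist.
\end{proof}

\subsection{Splicing two spectra}

We now prove Proposition~\ref{prop:splice}. The state $\rho'$ will take its large eigenvalues from $\sigma$ and its small ones from~$\rho$.

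Let $\alpha,\beta$ be the eigenvalue lists of $\rho,\sigma$, in decreasing order. Write $\nu(h)=\sum_ah(\alpha_a)-\sum_ah(\beta_a)$, which vanishes on constants. If $h'\in L^2$ and $\widehat{h'}\in L^1$, Fourier inversion gives
\[
\nu(h)=\frac1{2\pi}\int\widehat{h'}(t)\,\frac{Z_\rho(t)-Z_\sigma(t)}{it}\,dt.
\]
Use Cauchy--Schwarz and $\Delta_\tau\le1$ on $[-\tau,\tau]$, and $|Z(t)|\le|t|$ elsewhere. This yields
\begin{equation}\label{eq:fourier}
|\nu(h)|\le\frac{\|h'\|_2}{\sqrt\tau}+\int_{|t|>\tau}|\widehat{h'}(t)|\,dt.
\end{equation}

Set $b=c\sqrt{\eta/n}$ for a small constant $c$, so $c/n\le b\le c\eta$. Set $r=\lceil2\log_2(1/b)\rceil$. Our hypothesis gives $b\tau\ge6r$ and $b\tau\gg1/\eta$, and hence $\tau\gg1/\eta^2$.

Let $\psi_0$ be the indicator of $[-2,2]$, convolved with the uniform density on $[-\frac12,\frac12]$ and with $r$ copies of the uniform density on $[-\frac1{2r},\frac1{2r}]$. It equals $1$ on $[-1,1]$ and vanishes outside $(-3,3)$. Also $|\psi_0'|\le1$, and $|\psi_0^{(j)}|\le(2r)^j$ for $j\le r$. Put $\psi(y)=\psi_0(y/b)$.

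\begin{lemma}\label{lem:small}
$|\nu(y^k\psi)|=O((6b)^k)$, uniformly in $k\ge0$.
\end{lemma}
\begin{proof}
For $k>r$, both sums in $\nu$ are at most $(3b)^{k-1}\le(6b)^k$. For $k\le r$, let $g(y)=y^k\psi_0(y)$ and apply~\eqref{eq:fourier} to $h(y)=g(y/b)$. Since $|g'|\le6^k$, the first term is at most $6^k\sqrt{6/(b\tau)}\le6^k$.

Leibniz's rule gives $|g^{(r)}|\le3^k(3r)^r$. So $|\widehat{h'}(t)|=|\widehat{g'}(bt)|\le6\cdot3^k(3r)^r|bt|^{1-r}$. As $b\tau\ge6r$, the second term is $O(3^kr2^{-r}/b)=O(3^k)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $h$ is $1$-Lipschitz and $h(0)=0$, then $|\nu(h\cdot(1-\psi))|\le\eta/2$.
\end{lemma}
\begin{proof}
Let $g=h\cdot(1-\psi)$ on $[0,1]$, extended continuously by constants. Then $|g'|\le4$, and $g'$ is supported in $[b,1]$. Take a probability density $K$ with finite first moment and Fourier support in $[-1,1]$, such as a multiple of $(\sin(y/4)/y)^4$. Let $\tilde g$ be the convolution of $g$ with $\tau K(\tau y)$. By~\eqref{eq:fourier}, $|\nu(\tilde g)|\le4/\sqrt\tau$.

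The error $e=g-\tilde g$ is $O(1/\tau)$ everywhere. On $[0,b/2]$, Markov's inequality for $K$ gives $|e'|=|\tilde g'|=O(1/(b\tau))$. Hence $|e(y)-e(0)|=O(y/(b\tau))$ for all $y\ge0$, and so $|\nu(e)|=O(1/(b\tau))$. Both contributions are at most $\eta/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:splice}]
Let $X$ be the sublist of those $\alpha_a$ at which $\lfloor\sum_{a'\le a}\psi(\alpha_{a'})\rfloor$ increases. Define $Y$ from $\beta$ in the same way. Both lists lie in $[0,3b]$. Their lengths differ by $O(1)$, by Lemma~\ref{lem:small} with $k=0$. Delete $O(1)$ entries to make the lengths equal.

The counting function $N_X(v)$ is within $O(1)$ of $\sum_{\alpha_a>v}\psi(\alpha_a)$. So for Lipschitz $h$ with $h(0)=0$,
\begin{equation}\label{eq:round}
\sum_{y\in X}h(y)=\sum_a\psi(\alpha_a)h(\alpha_a)+O\Bigl(\int_0^{3b}|h'|\Bigr),
\end{equation}
and likewise for $Y$. By Lemma~\ref{lem:small}, there is a universal $C_1\ge3$ with
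\begin{equation}\label{eq:matched}
|p_k(X)-p_k(Y)|\le(C_1b)^k\qquad\text{for all }k\ge1.
\end{equation}

Let $\gamma$ be the list $(\beta\setminus Y)\cup X$, sorted. It has $d$ entries, with sum $1+O(b)$. For $1$-Lipschitz $h$ with $h(0)=0$, equation~\eqref{eq:round} gives
\[
\sum_ah(\alpha_a)-\sum_ah(\gamma_a)=\nu(h\cdot(1-\psi))+O(b).
\]
By Lemma~\ref{lem:large} and Kantorovich duality on the line, $\|\alpha-\gamma\|_1\le\eta/2+O(b)$.

Suppose first that $p_1(Y)\le\eta/2$. Then $\|\gamma-\beta\|_1\le p_1(X)+p_1(Y)\le\eta+O(b)$, so $\|\alpha-\beta\|_1\le2\eta$. We give $\rho'$ the eigenvectors of $\rho$ and the eigenvalues~$\beta$.

Otherwise, give $\rho'$ the eigenvectors of $\rho$ and the eigenvalues $\gamma/p_1(\gamma)$. It is within trace distance $\eta$ of~$\rho$. Let $N=C_0n$. By~\eqref{eq:matched}, Theorem~\ref{thm:mm} applies with $x=NY$, $x'=NX$, $z=N(\beta\setminus Y)$, and $B=\max\{1,C_1Nb\}$. Since $m\ge N\eta/2$, it gives
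\[
\dtv(\SW(N\beta),\SW(N\gamma))=O\bigl(1/\sqrt{C_0}+c\sqrt{C_0}\bigr).
\]
Choose $C_0$ large and then $c$ small. The distance is then at most $.1$, and each Poisson sample has at least $n$ systems whp. Restricting to $n$ systems finishes the proof.
\end{proof}

\subsection{Examples}\label{sec:examples}

We use two immediate inequalities: $\Delta_\tau\ge\avg_{0\le t\le\tau}|Z_\rho(t)-Z_\sigma(t)|$, and $\Delta_{C\tau}\ge\sqrt C\Delta_\tau$ for $C\ge1$. By the second, a bound $\Delta_\tau=\Omega(1)$ on all relevant pairs implies separation time $O(\tau)$.

For $\sigma=\Id/d$, put $u_a=\alpha_a-1/d$. Then $|Z_\rho(t)-Z_\sigma(t)|\ge\sum_a(1-\cos tu_a)$, so $\Delta_\tau=\Omega(\min\{1,\tau^2\|u\|_2^2\})$. An $\eps$-far state has $\|u\|_2^2\ge4\eps^2/d$. The separation time is thus $O(\sqrt d/\eps)$, which recovers Theorem~\ref{thm:dfmo}.

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
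Constants may depend on $\mu$ and~$\eps$. Let $y_1,\dots,y_k$ be the atoms, let $\sigma\in\cP$, and let $\mu_\rho$ be the empirical eigenvalue distribution of~$d\rho$.

\emph{Upper bound.} Let $\tau=Cd^{1-1/(2k)}=o(d)$, and suppose $\Delta_{2k\tau}(\rho,\sigma)\le c$ for a small $c=c(k)$. For $I\subseteq[k]$ put
\[
h_I(y)=\avg_{0\le t\le\tau}\prod_{l\in I}\sin^2\bigl(t(y-y_l/d)\bigr),\qquad q_I(y)=\prod_{l\in I}(y-y_l)^2.
\]
The product of sines is a combination of $e^{2ijty}$, $|j|\le k$, with coefficients of total modulus at most~$1$. So $|\nu(h_I)|\le kc$.

The function $h_{[k]}$ vanishes on the spectrum of $\sigma$ and is $\Omega(1)$ on $[1/\tau,1]$. Hence $\rho$ has no eigenvalue in that interval. Below $1/\tau$ we have $h_{[k]}(y)=\Omega((\tau/d)^{2k}q_{[k]}(dy))$, so $\int q_{[k]}\,d\mu_\rho=O(C^{-2k})$. Thus $\mu_\rho$ concentrates near the atoms and has bounded $2k$th moment.

For $|I|=k-1$, the function $(2k-1)(d/\tau)^{2k-2}h_I(y/d)$ is at most $q_I(y)$ and tends to it locally uniformly. Therefore $\int q_I\,d(\mu_\rho-\mu)=o(1)$, which fixes the weight near each atom. For large $C$ and $d$, the transport distance between $\mu_\rho$ and $\mu$ is then below $2\eps$. That distance equals $\|\alpha-\beta\|_1$, so $\rho$ is not $\eps$-far. Now apply Theorem~\ref{thm:main}(a).

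\emph{Lower bound.} The map from $k$ weights and $k$ positions to the moments of order $0,\dots,2k-1$ has a nonsingular Jacobian at $\mu$, a confluent Vandermonde matrix. So we can add a small new atom and adjust the others, obtaining $\mu'\ne\mu$ with the same moments through order $2k-1$.

Round its weights to multiples of $1/d$ and normalize. This gives a state, $\eps$-far for small $\eps$, with $p_j(d\alpha)-p_j(d\beta)=O(1)$ for $j<2k$. For $j\ge2k$ the difference is at most $d\cdot O(1)^j$. Theorem~\ref{thm:mm} thus applies to $N\alpha$ and $N\beta$ with $B=\Theta(Nd^{-1+1/(2k)})$. Its bound is small when $N$ is a small multiple of $d^{2-1/k}$.
\end{proof}

\section{Unrestricted accuracy: the exponent $7/6$}\label{sec:76}

\subsection{Outline of the upper bound}

Select each source independently with probability $\delta=cT^{-1/7}$, for a small constant~$c$. We compare weak Schur sampling on the selected systems with weak Schur sampling on $\mathrm{Binomial}(T,\delta)$ copies of~$\ravg$. We will show that their distance is $O(c)+o(1)$ as $T\to\infty$. When $T\gg n^{7/6}$ we have $\delta T\gg n$, so restricting to $n$ random systems proves Theorem~\ref{thm:76}(a).

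\paragraph{Two reductions.}
First, replace each source by the average of $T^2$ independent pure states drawn from its spectral ensemble. On average, the non-iid input is unchanged. The iid input changes by at most $1/T$, which bounds the chance of using one of these pure states twice. So we may assume $d\le T^3$.

Second, add $200$ sources, each maximally mixed on its own new two-dimensional subspace. This changes both experiments by $O(\delta)$. We keep writing $T$ for the number of sources. Let $\rho$ be their average, set $M=\delta T\rho$, and restrict to the support of~$M$.

\paragraph{Bins.}
Let bin $0$ be $(0,\delta)$. Split $[\delta,1)$ into $O(\log(1/\delta))$ dyadic bins, and split $[1,\infty)$ into the bins $[i^2,(i+1)^2)$. For bin $k$, let $x_k$ be its right endpoint, $P_k$ its spectral projection for $M$, and $m_k=\Tr[P_kM]$. Since $\Tr M=\delta T$, the number of occupied bins is
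\[
L=O\bigl((\delta T)^{1/3}+\log(1/\delta)\bigr),\qquad\text{so}\quad\delta\sqrt L=O(c)+o(1).
\]
Call a bin \emph{thick} if $m_k\ge200x_k$, and \emph{thin} otherwise. The added sources make bin $0$ thick. A thin bin contains at most $800$ eigenvalues.

\paragraph{Interpolation.}
Rename the sources $\rho_j^0$. For $0<t\le1$, put $\rho_j=(1-t)\rho_j^0+t\rho$, so that $\delta\sum_j\rho_j=M$ for all~$t$. Fix $\phi$ as in Section~\ref{sec:mm}, and let $F(t)$ be its mean on the selected systems. It suffices to prove $|F'(t)|=O(\delta\sqrt{L/t})$.

For a set $R$ of sources and $r\ge0$, define an operator on $r$ extra systems by
\[
D_R=\sum_{I\subseteq[r]}(-1)^{r-|I|}\,\E_S\Tr_S\Bigl[\phi_{I\cup S}\bigotimes_{l\in S}\rho_l\Bigr].
\]
Here $S$ is a $\delta$-random set of sources outside $R$, and $\phi_{I\cup S}$ acts on $S$ and on the extra systems in~$I$. So $D_R$ is an $r$th finite difference under inserting systems. It is Hermitian and permutation-invariant.

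The number $r$ will be clear from the vector to which $D_R$ is applied. We write $D_R\{X\}$ for the result of taking one more extra system and tracing it against a matrix~$X$, and $D_R\{X,Y\}$ for two more. We abbreviate $R\cup\{l\}$ to $Rl$.

Conditioning on whether $l\notin R$ is selected gives
\begin{equation}\label{eq:cond}
D_R=D_{Rl}+\delta D_{Rl}\{\rho_l\}.
\end{equation}
For a matrix $K$, let $K^{\mathrm{tot}}$ be the sum of $K$ over the systems present. Each $\phi_k$ commutes with $K^{\mathrm{tot}}$, and $[K,\rho_l]$ is traceless. Hence $[K^{\mathrm{tot}},D_R]=\delta\sum_{l\notin R}D_{Rl}\{[K,\rho_l]\}$. Substituting~\eqref{eq:cond},
\begin{equation}\label{eq:ward}
[K^{\mathrm{tot}},D_R]=D_R\Bigl\{[K,M]-\delta\sum_{l\in R}[K,\rho_l]\Bigr\}-\delta^2\sum_{l\notin R}D_{Rl}\{\rho_l,[K,\rho_l]\}.
\end{equation}

Let $v_j$ be independent random unit vectors with $\E v_jv_j^\dagger=\rho_j$, and let $v_R=\bigotimes_{j\in R}v_j$. For $W\succeq0$, write $\|w\|_W^2=w^\dagger Ww$. Call $W$ \emph{$r$-good} if there are $g_R\ge0$, depending on $v_R$, such that
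\[
\|D_R(v_R\otimes w)\|\le g_R\|w\|_W\ \text{ for all $w$ and all $|R|\le r$},\qquad\sum_{|R|\le r}\delta^{|R|}\E g_R^2=O(1/t).
\]

\begin{lemma}\label{lem:base}
$M^{-1}$ is $45$-good, with $g_R=b_R:=\|D_R(v_R\otimes\sqrt M)\|_2$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $W$ is $(r+2)$-good and $r\le43$, then some $r$-good $W'$ has $\Tr[MW']\le800L+\delta\Tr[MW]$.
\end{lemma}

Given these lemmas, we start from $M^{-1}$ and apply Lemma~\ref{lem:step} $22$ times. The implied constant grows at each step but stays universal. Since $\delta^{22}d=O(1)$, we obtain a $1$-good $W$ with $\Tr[MW]=O(L)$.

Now $F'(t)=\delta\sum_jD_j\{\rho-\rho_j^0\}$, while $\sum_jD_\emptyset\{\rho-\rho_j^0\}=0$. By~\eqref{eq:cond},
\[
F'(t)=-\delta^2\sum_jD_j\{\rho_j,\rho-\rho_j^0\}.
\]
For any state $\omega$ we have $|D_j\{\rho_j,\omega\}|\le\E[g_j]\sqrt{\Tr[W\omega]}$. Cauchy--Schwarz gives
\[
|F'(t)|\le2\delta\Bigl(\delta\sum_j\E g_j^2\Bigr)^{1/2}\Tr[MW]^{1/2}=O(\delta\sqrt{L/t}),
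\]
as required.

\subsection{Bounding the effect of an inserted system}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
We first claim that for each fixed vector $w$,
\begin{equation}\label{eq:bessel}
\sum_{|R|\le46}\delta^{|R|}\E\|D_Rv_R\|^2=O(1),\qquad\sum_{|R|\le46}\delta^{|R|}\E\|D_R(v_R\otimes w)\|^2=O(\|w\|^2).
\end{equation}
Model source $j$ by the state $(1-\delta)\oplus\delta\rho_j$ on $\C\oplus\C^d$. Let $\Phi$ apply $\phi$ to the occupied sites. On the block where all of $R$ is occupied, $\Phi^{=R}$ equals $\prod_{j\in R}(1-\delta\cE'_j)D_R$, where $\cE'_j$ marginalizes against~$\rho_j$. The $\cE'_j$ are orthogonal projections, so
\[
\E[(\Phi^{=R})^2]\ge\delta^{|R|}(1-\delta)^{2|R|}\E\|D_Rv_R\|^2.
\]
Fact~\ref{fact:es} gives the first bound. For the second, add a site $0$ in the pure state along~$w$. Let $\Phi$ be the difference between applying $\phi$ with and without that site, and argue in the same way with $\Phi^{=R}+\Phi^{=R\cup\{0\}}$.

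Next, $M\preceq(\delta T/t)\rho_j$. So for each $j\notin R$, identity~\eqref{eq:cond} gives
\[
b_R^2\le\frac{2\delta T}{t}\E_{v_j}\|D_{Rj}v_{Rj}\|^2+2\delta^2\E_{v_j}b_{Rj}^2.
\]
Average over $j$ and sum over $R$. By~\eqref{eq:bessel}, applied to the columns of $\sqrt M$ for the last term,
\[
\sum_{|R|\le45}\delta^{|R|}\E b_R^2=O(1/t)+O(\delta\Tr M/T)=O(1/t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Increase the $g_R$ belonging to $W$ so that $g_R\ge b_R$. Let $\|\cdot\|_*$ be the largest seminorm on matrices satisfying both $\|X\|_*\le\|M^{-1/2}X\|_2$ and $\|wu^\dagger\|_*\le\|w\|_W\|u\|$. Cauchy--Schwarz and goodness give
\begin{equation}\label{eq:star}
\|D_R\{X\}v_R\|\le g_R\|X\|_*\qquad\text{for }|R|\le r+2.
\end{equation}

Fix $R$ with $|R|\le r$, and fix $v_R$ and~$w$. Lemma~\ref{lem:base} handles the part of $w$ in thin bins. So assume $w=\sum_kw_k$, where $w_k=P_kw$ and $k$ runs over thick bins. Put $a_k=\|w_k\|^2$ and $y_k=x_k$ for $k\ne0$, and put
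\[
a_0=\|w_0\|^2+\delta^2\|w_0\|_W^2+\|Mw_0\|_W^2,\qquad y_0=\delta^2.
\]
Then $y_k\ge\delta^2\max\{1,x_k\}$, and bin $k$ has width $O(\sqrt{y_k})$. Using $W$ on bin $0$ and $M^{-1}$ on the other bins, we have for arbitrary vectors $z_k$
\begin{equation}\label{eq:basic}
\Bigl\|\sum_kw_kz_k^\dagger\Bigr\|_*^2=O\Bigl(\sum_ka_k\|z_k\|^2/y_k\Bigr).
\end{equation}

\emph{Rotating another source into $w$.} Let $Q_k$ project onto the vectors in the range of $P_k$ that are orthogonal to every $v_i$, $i\in R$. By thickness,
\[
\tilde m_k:=\delta\sum_{j\notin R}\Tr[Q_k\rho_j]\ge m_k-rx_k-r\delta\ge m_k/2.
\]
For $j\notin R$, set $u_k=Q_kv_j/\tilde m_k$ and $K=\sum_kw_ku_k^\dagger$. Both depend on~$v_j$, and
\begin{equation}\label{eq:avgj}
\delta\sum_{j\notin R}\E_{v_j}Kv_j=w,\qquad\delta\sum_{j\notin R}\E_{v_j}\|u_k\|^2\le2/m_k.
\end{equation}
Since $Kv_i=0$ for $i\in R$, we have $K^{\mathrm{tot}}v_{Rj}=v_R\otimes Kv_j$. So~\eqref{eq:cond} and~\eqref{eq:ward} give
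\begin{align*}
D_R(v_R\otimes Kv_j)={}&K^{\mathrm{tot}}D_{Rj}v_{Rj}+\delta D_{Rj}\{\rho_j\}(v_R\otimes Kv_j)\\
&-D_{Rj}\Bigl\{[K,M]-\delta\sum_{l\in Rj}[K,\rho_l]\Bigr\}v_{Rj}+\delta^2\sum_{l\notin Rj}D_{Rjl}\{\rho_l,[K,\rho_l]\}v_{Rj}.
\end{align*}

\emph{The four terms.} Let $A=\sum_ka_k\|u_k\|^2$, and note that $\|K\|_2^2\le A$. The first term has norm $O(\sqrt A)\|D_{Rj}v_{Rj}\|$.

For the second, write $\rho_j$ as an average over a fresh copy of $v_j$, and write $Kv_j=\sum_k(u_k^\dagger v_j)w_k$. Use $W$ on bin $0$ and $M^{-1}$ elsewhere. As $y_k\ge\delta^2$, the norm is $O(\sqrt A)\E_{v_j}g_{Rj}$.

For the third, let $c_k$ be the left endpoint of bin $k$. Then
\[
[K,M]=\sum_kw_k\bigl((M-c_k)u_k\bigr)^\dagger-\sum_k(M-c_k)w_ku_k^\dagger.
\]
The first sum has seminorm $O(\sqrt A)$, by~\eqref{eq:basic} and the bin widths. So does the second, since $\|M^{-1/2}(M-c_k)w_k\|=O(\|w_k\|)$ for $k\ne0$ and $\|Mw_0\|_W^2\le a_0$. Also $\|\delta K\rho_l\|_*=O(\sqrt A)$ by~\eqref{eq:basic}. Finally $\|\delta\rho_lK\|_*\le\|K\|_2$, because $\delta\rho_l\preceq M$ implies $\|\delta M^{-1/2}\rho_l\|\le1$. By~\eqref{eq:star}, the third term has norm $O(\sqrt A)g_{Rj}$.

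By~\eqref{eq:star} and Cauchy--Schwarz, the fourth term has squared norm at most
\[
\Bigl(\delta\sum_{l\notin Rj}\E_{v_l}g_{Rjl}^2\Bigr)\cdot\delta^3\sum_l\|[K,\rho_l]\|_*^2.
\]
Since $\delta\sum_l\|\rho_lu_k\|^2\le u_k^\dagger Mu_k\le x_k\|u_k\|^2$, inequality~\eqref{eq:basic} gives $\delta^3\sum_l\|K\rho_l\|_*^2=O(A)$. For the other order, write $\rho_lK=\E\,v_l(K^\dagger v_l)^\dagger$ with fresh $v_l$. The $u_k$ are orthogonal, so
\[
\delta^3\sum_l\|\rho_lK\|_*^2\le\delta^2\sum_k\|w_k\|_V^2\|u_k\|^2,\qquad\text{where }V=\delta\sum_l\E\bigl[\|v_l\|_W^2\,v_lv_l^\dagger\bigr].
\]
Note that $\Tr V=\Tr[MW]$.

\emph{Averaging.} Sum the four bounds over $j$, using~\eqref{eq:avgj} and Cauchy--Schwarz. We obtain
\[
\|D_R(v_R\otimes w)\|^2\le O(\tilde g_R^2)\sum_k\frac{a_k+\delta^2\|w_k\|_V^2}{m_k},
\]
where
\[
\tilde g_R^2=\delta\sum_{j\notin R}\E_{v_j}\Bigl[\|D_{Rj}v_{Rj}\|^2+g_{Rj}^2+\delta\sum_{l\notin Rj}\E_{v_l}g_{Rjl}^2\Bigr].
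\]
By~\eqref{eq:bessel} and the goodness of $W$, we have $\sum_{|R|\le r}\delta^{|R|}\E\tilde g_R^2=O(1/t)$. Hence
\[
W'=\sum_{k\text{ thin}}P_kM^{-1}+\sum_{k\text{ thick}}\frac{P_k(\Id+\delta^2V)P_k}{m_k}+\frac{P_0(\delta^2W+MWM)P_0}{m_0}
\]
is $r$-good. It satisfies $\Tr[MW']\le800L+(\delta^2+2\delta^2/m_0)\Tr[MW]$. Since $m_0\ge200\delta$, the lemma follows.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:76}(b)]
Fix a large constant $C$ and let $d\to\infty$. Put $g=Cd$, $s_a=ga$ for $a\in[d]$, and $N=\sum_as_a=\Theta(d^3)$. Consider states whose eigenvalues can be listed as $x_a/N$, with $x_a=s_a+\theta_a$. The first property is $\theta=0$. The second is
\[
\|\theta\|_2^2\ge Cgd^{3/2}\quad\text{and}\quad\|\theta\|_\infty\le g/\log^2d.
\]

\emph{Non-identical sources fail.} Let $\sigma=\diag(s)/N$ and $T=\lfloor cN\sqrt d\rfloor=\Theta(N^{7/6})$. Let each source be an independent random basis state drawn from~$\sigma$. The averaged input is exactly $\sigma^{\otimes T}$, which has the first property.

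On the other hand, $\ravg$ is the empirical distribution of $T$ samples. Its squared $\ell_2$ error has mean $(1-o(1))/T$ and variance $O(1/(dT^2))$. So with probability $1-o(1)$ we have $\|\theta\|_2^2\ge N^2/(2T)\ge gd^{3/2}/(4c)$. Chernoff's bound gives $\|\theta\|_\infty=O(d^{3/4}\sqrt{\log d})$ with probability $1-o(1)$. For $c=1/(4C)$, the average therefore has the second property with probability $1-o(1)$. No algorithm can be correct whp in both cases.

\emph{Iid copies succeed.} Take $\mathrm{Poisson}(N)$ copies of $\rho$, and let $M=N\rho$. The observable $\sum_{|S|=k}\sum_{\pi\in\mathrm{Sym}(S)}\mathrm{sgn}(\pi)\pi$ has as its mean the $k$th elementary symmetric polynomial of~$x$. Taking linear combinations, weak Schur sampling yields a real vector $Y$ with
\[
\E Y_b=\frac{\det(s_b\Id-M)}{\prod_{a\ne b}(s_b-s_a)}=-\pi_b\theta_b,\qquad\text{where }\pi_b=\prod_{a\ne b}\frac{s_b-x_a}{s_b-s_a}=1+o(1).
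\]

Apply Lemma~\ref{lem:gauss} to linear combinations of the $Y_b$, and expand the determinants in principal minors $\det G_S$. These minors are orthogonal, with second moments $|S|!$. So $Y$ has covariance matrix
\[
\Sigma=\sum_{S\ne\emptyset}|S|!\Bigl(\prod_{a\in S}x_a\Bigr)w_Sw_S^{\mathsf T},\qquad w_S(b)=\frac{\pi_b\,(-\theta_b)^{1[b\notin S]}}{\prod_{a\in S\setminus\{b\}}(s_b-x_a)}.
\]
Let $v=\max_b\sum_{a\ne b}x_a/(s_b-x_a)^2=O(1/C)$. Split each $w_S$ into its coordinates inside and outside $S$, giving $\Sigma\preceq2\Sigma'+2\Sigma''$.

A vector $w$ supported on $S$ satisfies $ww^{\mathsf T}\preceq|S|\diag(w(b)^2)$. So $\|\Sigma'\|\le\max_b\pi_b^2x_b\sum_{k\ge0}(k+1)^2v^k=O(gd)$. Also $\Tr\Sigma''\le\sum_b\pi_b^2\theta_b^2\sum_{k\ge1}v^k$. Hence, with constants independent of~$C$,
\[
\|\Sigma\|_2=O\bigl(gd^{3/2}+\|\theta\|_2^2/C\bigr).
\]

Repeat the experiment to get an independent $Y'$. The statistic $\langle Y,Y'\rangle$ has mean $(1+o(1))\|\theta\|_2^2$ and variance $O(\|\theta\|_2^2\|\Sigma\|_2+\|\Sigma\|_2^2)$. Its standard deviation is $O(gd^{3/2})$ under the first property and $O(\|\theta\|_2^2/\sqrt C)$ under the second. For large $C$, comparing it with $\frac12Cgd^{3/2}$ succeeds whp. The test uses at most $n=\lceil3N\rceil$ copies, except with probability $o(1)$.
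\end{proof}

\end{document}
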